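# REMOVING LOCAL DEGENERACY: THE OPTIMAL COST OF EXACT IMPUTATION PROCEDURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data augmentation (DA) procedure can be locally degenerate when its augmented model is not regular. We ask how many imputations are needed to repair it. We consider $n$ conditionally independent latent variables and procedures started from the posterior. Like DA, the procedures must remain exact when the reference measure of each latent variable is multiplied by a function bounded above and away from zero. We define a distance $\Delta$ on the parameter space and construct an exact Metropolis step, tuned to the model, which keeps half of the ideal acceptance probability and uses at most $200(n+\Delta^2)$ imputations on average. Under Bernstein–von Mises and equicontinuity conditions, and when $\Delta^2$ is at least of order $n$ on the posterior scale, no procedure in the class is locally consistent at a smaller order of cost. The optimal order is $n^{3/2}$ for the threshold augmentation of the binary probit model. For the cumulative probit model with a fixed number $c\ge3$ of categories and bounded, non-zero, non-degenerate covariates, it is $n\log^2n$. It rises to $n^{3/2}$ if imputations are confined to a compact neighborhood of the true parameter.

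**Mathematics Subject Classification.** 65C40, 65C05, 62F15.

**Keywords and phrases.** Markov chain Monte Carlo, data augmentation, non-regular model, information inequality, cumulative probit model.

## 1. Introduction

A DA procedure alternately simulates the latent variables and the parameter. Kamatani [13] showed that it is locally degenerate when the latent variables determine the parameter much more accurately than the observations do. He also showed that a standard remedy, parameter expansion (PX-DA) [15], leaves the cumulative probit model degenerate once there are four categories. This raises the question of how much of the difficulty belongs to the procedure and how much to the augmented model. Given the subroutine that simulates the latent variables, what is the least cost of a good procedure?

Much is now known about the speed of particular DA procedures; see [5, 11, 19] for binary regression and [12] for a mixture model. There are also general methods that use many simulations in each step. The pseudo-marginal method [3] typically needs order $n^2$ simulations for $n$ observations. Its correlated version [8] is cheaper when the likelihood estimator depends smoothly on Gaussian inputs. Other constructions include linked importance sampling [18], averaged acceptance ratios [4] and recursive Bernoulli factories [20]. These works do not determine the least possible cost for a given augmented model.

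Consider the first example of [13]:
$$x^i=1\{z^i\le\theta\},\qquad z^i\sim N(0,1)\qquad(i=1,\dots,n).\tag{1.1}$$
Call one draw of one latent variable an *imputation*. An iteration of DA uses $n$ imputations and moves $\theta$ by $O_{\mathbb P}(n^{-1})$, while the posterior has width $n^{-1/2}$. It is reported in [12] that order $n$ iterations are needed, that is, $n^2$ imputations. However, one could impute each variable several times, at adaptively chosen parameter values, and combine the results in any way that preserves the posterior.

We determine what this freedom can achieve. We keep one property of DA: the procedure must remain exact if the reference measure of each $z^i$ is changed separately by a bounded exponential tilt. This excludes methods whose validity rests on an explicit formula for that measure, such as PX-DA or direct evaluation of the likelihood. As in [13], the initial value is drawn from the posterior and the dimension is fixed.

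Under the conditions of Theorem 2.9, the optimal cost is the square of a sum of $n$ distances, one for each latent variable. We compute it in the following cases, under the assumptions of Sections 2.5 and 3.1.

| Augmented model | Optimal number of imputations per iteration |
|---|---|
| (1.1) | $n^{3/2}$ |
| (1.1), threshold blurred by noise with distribution function $t^\gamma$ on $[0,1]$ | $n^{3/2-\gamma}$, $n\log n$, $n$ for $\gamma<\frac12$, $\gamma=\frac12$, $\gamma>\frac12$ |
| Cumulative probit | $n\log^2n$ |
| Cumulative probit, imputation within a compact set of parameters | $n^{3/2}$ |

The DA procedure is degenerate in all these cases, provided $\gamma<1$ in the second. Thus some degeneracies can be removed with a bounded increase in cost, and others cannot. In particular, the two examples of [13], which both have steps of size $O_{\mathbb P}(n^{-1})$, have very different optimal costs.

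Several ingredients come from earlier work. Treating the reference measure as an unknown parameter is the viewpoint of Kong et al. [14]; see also [17]. Our design lemma is a form of Elfving's duality [9]. The procedure combines regenerative simulated tempering [10], Rao–Blackwellized weights [6], and the device of growing a chain in both directions from a given state, used for instance by Neal [18]. The point here is to run a separate tempering chain for each latent variable, with an error small enough to be summed over all $n$ of them without losing the optimal order.

Section 2 develops the general theory and treats (1.1). Section 3 treats the cumulative probit model, and Section 4 discusses the scope of the results.

We write $Ps=\int s\,dP$, and $V(s;P)$ for the variance of $s$ under $P$. The letter $C$ denotes a constant that may change from line to line, and $\asymp$ means equality up to such constants.

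## 2. Cost of imputation procedures

### 2.1. Definition of exact imputation procedures

The observation is fixed until Section 2.4. Let $\pi_0$ be a positive prior density on a Borel set $\Theta\subset\mathbb R^d$. Each $z^i$ takes values in a standard Borel space with a $\sigma$-finite measure $\nu_i$. The joint posterior is proportional to
$$\pi_0(\theta)\,d\theta\prod_{i=1}^nf_{i,\theta}(z^i)\,\nu_i(dz^i).$$
Let $\mathcal Q$ be a measurable set of *queries*, and suppose that jointly measurable weights $f_{i,q}\ge0$ are given for $q\in\Theta\cup\mathcal Q$. Put
$$L_{i,q}=\nu_i(f_{i,q})\in(0,\infty),\qquad P_{i,q}=\frac{f_{i,q}\,\nu_i}{L_{i,q}},\qquad\pi(\theta)\propto\pi_0(\theta)\prod_{i=1}^nL_{i,\theta}.$$
An imputation is a draw from some $P_{i,q}$ with $q\in\mathcal Q$. In our applications $\mathcal Q\subset\Theta$, but other queries, such as tempered laws, are allowed.

A *tilt* replaces every $\nu_i$ by $e^{s_i}\nu_i$, where $s_i$ is bounded and measurable. It changes $L_{i,q}$, $P_{i,q}$ and $\pi$, and leaves $f_{i,q}$ and $\pi_0$ unchanged.

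**Definition 2.1** (Exactness). An *imputation procedure* is a randomized program which receives $\theta_0$ and requests imputations one at a time. It chooses each pair $(i,q)$ from everything seen so far. At stopping times $0=T_0\le T_1\le\cdots$, counted in imputations, it outputs $\theta_0,\theta_1,\dots$. It is *exact* if, under every tilt and with the program unchanged, $\theta_0\sim\pi$ implies that $T_m<\infty$ a.s. and $\theta_m\sim\pi$ for all $m$.

The DA procedure is exact, since its parameter step uses only $\pi_0(\theta)\prod_if_{i,\theta}(z^i)$. So are its Metropolis-within-Gibbs variants. We require neither reversibility nor the Markov property. A procedure may be tuned with any knowledge of the model, but its validity may not depend on that knowledge. Cost and accuracy always refer to the untilted model.

**Definition 2.2** (Imputation distance). A bounded measurable function $s$ is *admissible* for $i$ if $V(s;P_{i,q})\le1$ for all $q\in\mathcal Q$. For $a,b\in\Theta$, set
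$$\delta_i(a,b)=\sup\{P_{i,b}s-P_{i,a}s:\ s\text{ admissible for }i\},\qquad\Delta(a,b)=\sum_{i=1}^n\delta_i(a,b).$$

These functions are symmetric and satisfy the triangle inequality. They may be infinite.

### 2.2. An information inequality

The next proposition is of Cramér–Rao type. The truncation in it will let us avoid assumptions on the tails of the posterior.

**Proposition 2.3.** *Let $s_i$ be admissible for $i$, and put $S(\theta)=\sum_iP_{i,\theta}s_i$. Let $g=\max\{A,\min\{S,B\}\}$ for some $A<B$, and suppose that $v=V(g;\pi)>0$. For every exact procedure with $\theta_0\sim\pi$,*
$$\operatorname{Var}\Big(\frac1M\sum_{m=0}^{M-1}g(\theta_m)\Big)\ge\frac{v^2}{v+\mathbb ET_{M-1}}.\tag{2.1}$$
*Moreover,*
$$\mathbb E\big[(S(\theta_1)-S(\theta_0))^2\big]\le4\,\mathbb ET_1.\tag{2.2}$$

*Proof.* Write $\hat g$ for the average in (2.1). We may assume that $T=\mathbb ET_{M-1}<\infty$. Consider the tilt $e^{ts_i}\nu_i$ as $t\downarrow0$. Its posterior satisfies, uniformly in $\theta$,
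$$d\pi_t/d\pi=1+t(S-\pi S)+O(t^2).$$

Let $\mathbb P_t$ be the law of the run up to the output $\theta_{M-1}$, when the imputations are tilted but $\theta_0$ has the untilted law $\pi$. The Kullback–Leibler divergence of one imputation from its tilted version is
$$\log P_{i,q}\,e^{t(s_i-P_{i,q}s_i)}\le t^2/2+O(t^3),$$
uniformly in $i$ and $q\in\mathcal Q$. The $k$th imputation contributes only on $\{T_{M-1}\ge k\}$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_t)\le Tt^2/2+O(t^3).\tag{2.3}$$
By Pinsker's inequality, $\mathbb P_t$ and $\mathbb P_0$ differ by $O(t)$ in total variation.

Put $m_t(\theta)=\mathbb E_t[\hat g\mid\theta_0=\theta]$ and $Z=\hat g-m_0(\theta_0)$. Then $\pi|m_t-m_0|=O(t)$. Exactness gives $\pi_tm_t=\pi_tg$ and $\pi m_0=\pi g$. Hence
$$\mathbb E_tZ=\pi(m_t-m_0)=\pi_t(g-m_0)+O(t^2)=t\beta+O(t^2),\qquad\beta:=\pi\big((g-m_0)S\big).$$
Since $\mathbb E_0Z=0$, the variational formula for the divergence gives, for each real $\kappa$,
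$$\mathrm{KL}(\mathbb P_0\|\mathbb P_t)\ge-\log\mathbb E_te^{-\kappa tZ}=t^2\big(\kappa\beta-\tfrac12\kappa^2\,\mathbb E_0Z^2\big)+O(t^3).$$
Comparing with (2.3) and optimizing over $\kappa$, we get $\beta^2\le T\,\mathbb E_0Z^2$.

As $A\le m_0\le B$, we have $(g-m_0)(S-g)\ge0$ pointwise. Thus $\beta\ge v-\operatorname{Cov}_\pi(m_0,g)$, and
$$v\le\sqrt{v\,V(m_0;\pi)}+\sqrt{T\,\mathbb E_0Z^2}\le\sqrt{(v+T)\operatorname{Var}(\hat g)}.$$
This is (2.1). For (2.2), take $M=2$ and $g=S$, which is bounded. The left side of (2.1) is then $v-\frac14\mathbb E[(S(\theta_1)-S(\theta_0))^2]$, and the right side is at least $v-T$. □

### 2.3. A procedure based on pooled tours

Fix distinct points $a,b\in\Theta\cap\mathcal Q$. We first treat one latent variable and drop the index $i$. Call a finite set $F\subset\mathcal Q$ *connected* if it is connected in the graph that joins $q$ and $q'$ whenever $P_q$ and $P_{q'}$ are not mutually singular. Tilts preserve this property. The following lemma is proved in Appendix A.

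**Lemma 2.4.** *Let $\delta(a,b)<\bar\delta<\infty$. There are a finite connected set $F\subset\mathcal Q$ containing $a,b$ and a positive probability vector $w$ on $F$, with $w_a,w_b\ge1/4$, such that for all bounded $s$,*
$$(P_bs-P_as)^2\le2\bar\delta^2\,\mathcal V(s),\qquad\mathcal V(s):=\sum_{q\in F}w_qV(s;P_q).\tag{2.4}$$

Store the numbers $\lambda_q=w_q/L_q$ as tuning constants, and put
$$f_\lambda=\sum_{q\in F}\lambda_qf_q,\qquad r_q=\lambda_qf_q/f_\lambda.$$
All draws below lie in $\{f_\lambda>0\}$. Consider the alternation
$$\textbf{simulate }z_j\sim P_{q_{j-1}},\qquad\textbf{select }q_j=q\text{ with probability }r_q(z_j).\tag{2.5}$$
A *tour* starts at $q_0=a$ and stops at the first $\tau\ge1$ with $q_\tau=a$. Write $\mathbb M$ for its law. For $\theta\in\{a,b\}$, set
$$W_\theta=\sum_{j=1}^\tau\frac{f_\theta(z_j)}{f_\lambda(z_j)},\qquad X_\theta=\frac{\lambda_aL_a}{L_\theta}W_\theta.$$

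A *tour rooted at $\theta$* is generated as follows. Draw $z\sim P_\theta$. From $z$, run (2.5) twice independently, each time beginning with a selection and stopping when $a$ is selected. Write down the first path backwards, then $z$, then the second path.

**Lemma 2.5.** *Under every tilt, with $\lambda$ unchanged, both constructions terminate a.s., and a tour rooted at $\theta$ has law $X_\theta\,\mathbb M$.*

*Proof.* Under the given tilt, let $w$ be the probability vector proportional to $(\lambda_qL_q)$. Put $p_q=f_q/L_q$ and $p_w=\sum_qw_qp_q$. Then
$$r_q=\frac{w_qp_q}{p_w},\qquad X_\theta=w_a\sum_{j=1}^\tau\frac{p_\theta(z_j)}{p_w(z_j)}.$$
The chain $(q_j)$ on $F$ is irreducible and $w$-reversible, which gives termination.

A tour has density $\prod_{k\le\tau}p_{q_{k-1}}(z_k)r_{q_k}(z_k)$. The density of obtaining the same path as a rooted tour, with the root at position $j$, is
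$$p_\theta(z_j)\,r_{q_{j-1}}(z_j)\,r_{q_j}(z_j)\prod_{k<j}p_{q_k}(z_k)r_{q_{k-1}}(z_k)\prod_{k>j}p_{q_{k-1}}(z_k)r_{q_k}(z_k).$$
We have $w_qp_qr_{q'}=w_{q'}p_{q'}r_q$. Reversing the factors with $k<j$ therefore produces the constant $w_a/w_{q_{j-1}}$. So the second density is the first multiplied by $w_ap_\theta(z_j)/p_w(z_j)$. Summing over $j$ proves the claim. □

In particular, $\mathbb MX_a=\mathbb MX_b=1$. We return to the untilted model for the main estimate.

**Lemma 2.6.** *On average, a tour uses at most $4$ imputations and a rooted tour at most $16+4\bar\delta^2$. If $\bar X_\theta$ is the mean of $X_\theta$ over $N\ge9$ independent tours, then*
$$\mathbb E\Big[\big(\bar X_b^{1/2}-\bar X_a^{1/2}\big)^2\Big]\le\frac{12\bar\delta^2}N.\tag{2.6}$$

*Proof.* Let $E_w$ be expectation for $(q,z)\sim w_qP_q(dz)$. For a function $\psi$ on $F$, put $\bar\psi(z)=\sum_qr_q(z)\psi(q)=E_w[\psi(q)\mid z]$. The Dirichlet form of the chain $(q_j)$ is
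$$\mathcal D(\psi)=E_w\big[(\psi(q)-\bar\psi(z))^2\big]=\sum_qw_q\big(\psi(q)-P_q\bar\psi\big)^2+\mathcal V(\bar\psi).$$

*Step 1: length.* The mean return time to $a$ is $1/w_a\le4$. Split $\psi(b)-\psi(a)$ at $P_b\bar\psi$ and $P_a\bar\psi$. By (2.4) and the Cauchy–Schwarz inequality,
$$(\psi(b)-\psi(a))^2\le(8+2\bar\delta^2)\,\mathcal D(\psi).$$
For a finite irreducible reversible chain, the mean commute time between $a$ and $b$ equals $\sup_\psi(\psi(b)-\psi(a))^2/\mathcal D(\psi)$; see Chapter 3 of [2]. Hence each half of a rooted tour, including the root, uses at most $8+2\bar\delta^2$ imputations on average.

*Step 2: the difference $D=X_b-X_a$.* The function $h=(p_b-p_a)/p_w$ is bounded, $E_wh=0$, and $D=w_a\sum_{j\le\tau}h(z_j)$. By irreducibility, the Poisson equation $\psi(q)-P_q\bar\psi=P_qh$ has a solution on $F$. Put $s=h+\bar\psi$, so that $P_qs=\psi(q)$. Then
$$\mathcal V(s)=E_w[s(s-\bar\psi)]=E_w[sh]=P_bs-P_as.$$
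With (2.4), this gives $\mathcal V(s)\le2\bar\delta^2$. Also $\mathcal D(\psi)\le E_w[(\psi(q)-s(z))^2]=\mathcal V(s)$, because conditional expectation minimizes squared error.

Since $q_0=q_\tau$,
$$\sum_{j\le\tau}h(z_j)=\sum_{j\le\tau}\big\{s(z_j)-\psi(q_{j-1})\big\}+\sum_{j\le\tau}\big\{\psi(q_j)-\bar\psi(z_j)\big\}.$$
Taken in the order in which they are generated, the terms on the right are bounded martingale differences. A tour makes on average $w_q/w_a$ imputations at $q$. Therefore
$$\mathbb ED^2=w_a\big(\mathcal V(s)+\mathcal D(\psi)\big)\le4\bar\delta^2.\tag{2.7}$$

*Step 3: the denominator.* We have $X_a=\sum_{j\le\tau}r_a(z_j)$. For $t\ge0$, the inequality $e^{-tr}(1+tr)\le1$ shows that
$$\exp\Big(-t\sum_{k\le j\wedge\tau}r_a(z_k)\Big)(1+t)^{1\{\tau\le j\}}$$
is a supermartingale in $j$. Hence $\mathbb Ee^{-tX_a}\le(1+t)^{-1}$.

Moreover, $X_a-1=\sum_{j\le\tau}(r_a(z_j)-1\{q_j=a\})$ is a stopped martingale with variance at most $\mathbb EX_a=1$. As $\mathbb ED=0$, it follows that
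$$\big|\mathbb E[De^{-tX_a}]\big|=\big|\mathbb E[D(e^{-tX_a}-e^{-t})]\big|\le t\,(\mathbb ED^2)^{1/2}.$$

*Step 4: pooling.* Index the tours by $k$. Using $1/x=\int_0^\infty e^{-tx}dt$, expanding the square and applying Step 3, we obtain
$$\begin{aligned}\mathbb E\frac{(\sum_kD_k)^2}{\sum_kX_{a,k}}&\le\mathbb ED^2\int_0^\infty\Big\{\frac N{(1+t)^{N-1}}+\frac{N(N-1)t^2}{(1+t)^{N-2}}\Big\}dt\\&=\mathbb ED^2\Big\{\frac N{N-2}+\frac{2N(N-1)}{(N-3)(N-4)(N-5)}\Big\}\le3\,\mathbb ED^2.\end{aligned}$$
Now (2.6) follows from (2.7) and $(\sqrt y-\sqrt x)^2\le(y-x)^2/x$. □

It matters that the right side of (2.6) vanishes with $\bar\delta$. In our applications each $\delta_i$ is small, and a bound of order $(1+\bar\delta^2)/N$ would lead to a total cost of order $n^2$.

**Theorem 2.7.** *Let $a,b\in\Theta\cap\mathcal Q$ be distinct, with $\Delta(a,b)<\infty$. There is a rule for accepting a proposed move between $a$ and $b$ whose acceptance probabilities $A(a,b)$ and $A(b,a)$ have the following properties.*

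1. *Under every tilt, $\pi(a)A(a,b)=\pi(b)A(b,a)$.*
2. *In the untilted model, this common value is at least $\frac12\min\{\pi(a),\pi(b)\}$.*
3. *In the untilted model, the rule uses at most $200(n+\Delta(a,b)^2)$ imputations on average, from either point.*

*Proof.* Label the two points so that $a$ precedes $b$ lexicographically. The tuning then depends only on the unordered pair. Put
$$\bar\delta_i=\delta_i(a,b)+\frac1{10n},\qquad\bar\Delta=\sum_i\bar\delta_i,\qquad N_i=8+\lceil48\,\bar\delta_i\bar\Delta\rceil,$$
and apply Lemma 2.4 to each $i$. Let $\theta$ be the current point and $\theta'$ the other one.

Independently for each $i$, simulate $N_i-1$ tours and one tour rooted at $\theta$, and list them in random order. Let $W_{i,\theta}$ and $W_{i,\theta'}$ be the totals of $W_\theta$ and $W_{\theta'}$ over this pool. Accept with probability
$$\min\Big\{1,\frac{\pi_0(\theta')\prod_iW_{i,\theta'}}{\pi_0(\theta)\prod_iW_{i,\theta}}\Big\}.\tag{2.8}$$

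By Lemma 2.5, under any tilt the pools have density $Y_\theta=\prod_i\bar X_{i,\theta}$ with respect to $\mathbb M^*=\bigotimes_i\mathbb M_i^{\otimes N_i}$. The ratio in (2.8) equals $\pi(\theta')Y_{\theta'}/(\pi(\theta)Y_\theta)$. Therefore
$$\pi(\theta)A(\theta,\theta')=\int\min\{\pi(a)Y_a,\pi(b)Y_b\}\,d\mathbb M^*,$$
which proves (1).

The squared Hellinger distance is subadditive over products. By (2.6),
$$\int\big(Y_a^{1/2}-Y_b^{1/2}\big)^2d\mathbb M^*\le\sum_i\frac{12\bar\delta_i^2}{N_i}\le\frac14.$$
The total variation distance is thus at most $1/2$, that is, $\int\min\{Y_a,Y_b\}\,d\mathbb M^*\ge1/2$. This proves (2).

Finally, the mean number of imputations is at most
$$\sum_i\{4(N_i-1)+16+4\bar\delta_i^2\}\le48n+196\bar\Delta^2\le200(n+\Delta(a,b)^2).\qquad\square$$

The theorem needs no smoothness, and $P_{i,a}$ and $P_{i,b}$ may even have disjoint supports. The term $\Delta^2$ is sharp for every pair. Indeed, the proof of Proposition 2.3 applies to any prior, including a prior on $\{a,b\}$ which makes the posterior uniform. For that prior, (2.2) shows that a rule with properties (1) and (2) needs at least $\Delta(a,b)^2/8$ imputations on average.

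### 2.4. The optimal order

Now let the model depend on an observation $x_n$ with law $\mathbb P_n$, and write $\pi_n$ and $\Delta_n$. The dimension $d$ is fixed, and $\theta_0\mid x_n\sim\pi_n$. For a centering statistic $u_n$, put
$$I^n_M(f)=\frac1M\sum_{m=0}^{M-1}f\big(\sqrt n(\theta_m-u_n)\big),\qquad I^n(f)=\int f\big(\sqrt n(\theta-u_n)\big)\pi_n(d\theta).$$
As in Definitions 2.1 and 2.3 of [13], a procedure is *locally consistent* if, for every $M_n\to\infty$,
$$I^n_{M_n}(f)-I^n(f)=o_{\mathbb P_n}(1)\quad\text{for all bounded continuous }f.\tag{2.9}$$

**Definition 2.8** (Optimal order). A deterministic sequence $R_n$ is the *optimal order* if both of the following hold.

1. Some exact procedure is locally consistent and uses $O(R_n)$ imputations per iteration on average, uniformly in the observation and the current state.
2. If an exact procedure and a sequence $M_n$ satisfy (2.9), then $\mathbb E[T_{M_n-1}\mid x_n]/R_n\to\infty$ in probability.

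Since $M_n$ may grow arbitrarily slowly, the second property rules out local consistency with $o(R_n)$ imputations per iteration.

Write $B_n(H)=\{\theta\in\mathbb R^d:\sqrt n|\theta-u_n|\le H\}$. We use three conditions.

**(A1)** The posterior law of $\sqrt n(\theta-u_n)$ converges in total variation, in probability, to a non-degenerate normal law $\Gamma$.

**(A2)** For all $H,\eta>0$ there is $\rho>0$ such that, with probability tending to one, $B_n(H)\subset\Theta\cap\mathcal Q$ and $\Delta_n(a,b)^2\le\eta R_n$ for all $a,b\in B_n(H)$ with $\sqrt n|a-b|\le\rho$.

**(A3)** For some $H,c_0>0$, with probability tending to one, there are $a,b\in B_n(H)$ with $\Delta_n(a,b)>c_0\sqrt{R_n}$.

**Theorem 2.9.** *If (A1)–(A3) hold and $n=O(R_n)$, then $R_n$ is the optimal order.*

*Proof. Upper bound.* Propose $\theta'\sim N(\theta,I_d/n)$. If both points lie in $\Theta\cap\mathcal Q$ and $\Delta_n(\theta,\theta')^2\le R_n$, apply Theorem 2.7. Otherwise reject. This procedure is reversible under every tilt, so it is exact. Its mean cost per iteration is at most $200(n+R_n)$.

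Let $K_n$ be its kernel and $\mathcal E_n$ its Dirichlet form, in the coordinate $u=\sqrt n(\theta-u_n)$. Fix $H$, let $B=\{|u|\le H\}$, and take $\rho$ from (A2) with $\eta=1$. By Theorem 2.7(2) and (A1), there is $c_H>0$ such that, uniformly over $|h|\le1$,
$$\mathcal E_n(h)\ge c_H\iint_{B^2,\,|u-u'|\le\rho}(h(u)-h(u'))^2\,du\,du'-o_{\mathbb P_n}(1).$$
Divide the segment between two points of $B$ into $k\ge2H/\rho$ equal pieces. The Cauchy–Schwarz inequality and a linear change of variables show that the integral over all of $B^2$ is at most $k^{d+2}$ times the integral above. Using (A1) again, we obtain
$$V(h;\pi_n)\le C_H\,\mathcal E_n(h)+4\Gamma(B^c)+o_{\mathbb P_n}(1),\tag{2.10}$$
uniformly over $|h|\le1$.

Center $f$ under $\pi_n$ and scale it so that $|f|\le1$. The function $h_m=m^{-1}\sum_{k<m}K_n^kf$ has mean zero, is bounded by one, and satisfies $\mathcal E_n(h_m)=\langle h_m,f-K_n^mf\rangle/m\le2/m$. Summing autocovariances gives
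$$\operatorname{Var}(I^n_M(f)\mid x_n)\le\frac2{M^2}\sum_{m=1}^Mm\langle f,h_m\rangle\le\frac2M\sum_{m=1}^MV(h_m;\pi_n)^{1/2}.$$
By (2.10), for $M=M_n\to\infty$ this is at most $4\Gamma(B^c)^{1/2}+o_{\mathbb P_n}(1)$. Since $H$ is arbitrary, (2.9) follows.

*Lower bound.* We work on events of probability tending to one. By (A3), choose $a$, $b$ and admissible $s_i$ with $S(b)-S(a)\ge c_0\sqrt{R_n}$. Let $g_n$ be $(S-S(a))/\sqrt{R_n}$ truncated to $[0,c_0]$. Then
$$g_n(a)=0,\qquad g_n(b)=c_0,\qquad|g_n(\theta)-g_n(\theta')|\le\Delta_n(\theta,\theta')/\sqrt{R_n}.$$
By (A2), for some $\rho>0$ we have $g_n\le c_0/3$ within distance $\rho/\sqrt n$ of $a$, and $g_n\ge2c_0/3$ within that distance of $b$. Hence (A1) gives $V(g_n;\pi_n)\ge v$ for a constant $v>0$. By (2.1), the average $\hat g_n$ of $g_n$ over the first $M_n$ outputs satisfies
$$\operatorname{Var}(\hat g_n\mid x_n)\ge\frac{v^2}{v+\mathbb E[T_{M_n-1}\mid x_n]/R_n}.\tag{2.11}$$

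It remains to show that (2.9) makes the left side tend to zero. Given $H$ and $\eta$, take $\rho$ from (A2). Consider the functions with values in $[0,c_0]$ which vary by at most $\sqrt\eta$ over distances $\rho$ in $B$. There is a finite set $\mathcal F$ of continuous functions with values in $[0,c_0]$ that approximates each of them within $2\sqrt\eta$ on $B$. Since every $\theta_m$ has law $\pi_n$, the triangle inequality in $L^2$ gives
$$\operatorname{Var}(\hat g_n\mid x_n)^{1/2}\le\max_{f\in\mathcal F}\operatorname{Var}(I^n_{M_n}(f)\mid x_n)^{1/2}+2\sqrt\eta+c_0\,\pi_n(B_n(H)^c)^{1/2}.$$
The first term is $o_{\mathbb P_n}(1)$ by (2.9) and boundedness. The other two can be made arbitrarily small. Thus (2.11) proves the claim. □

### 2.5. The first application

We treat (1.1) together with its blurred versions. Let $k$ be the distribution function of a random variable $\xi$ with values in $[0,1]$. Suppose that
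$$x^i=1\{z^i+\xi^i\le\theta\},\qquad z^i\sim N(0,1),$$
with all $z^i$ and $\xi^i$ independent. Only $z^i$ is imputed. Thus $\nu_i=\nu=N(0,1)$, and $f_{i,\theta}(z)$ equals $k(\theta-z)$ if $x^i=1$ and $1-k(\theta-z)$ if $x^i=0$. Take $\mathcal Q=\Theta=\mathbb R$, the prior $N(0,1)$, and observations generated at a fixed $\theta^*$. Put
$$\omega(h)^2=\int(k(t+h)-k(t))^2\,dt.$$

**Proposition 2.10.** *For every such $k$, the optimal order is $R_n=n^2\,\omega(n^{-1/2})^2$.*

*Proof.* The success probability $\mathbb E\Phi(\theta-\xi)$ is smooth with positive derivative. So (A1) is the usual Bernstein–von Mises theorem (Theorem 10.1 of [21]).

The increment $k(\cdot+h)-k$ is non-negative, has integral $h$, and vanishes outside an interval of length $1+h$. Hence $\omega(h)^2\ge h^2/2$ for $h\le1$, and $n=O(R_n)$. Non-negativity also shows that $\omega$ is non-decreasing and that $\omega(h/m)^2\le\omega(h)^2/m$ for integers $m\ge1$.

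Let $a$ and $b=a+h$ lie in a fixed bounded interval, with $0<h\le1$. To obtain (A2) and (A3), it suffices to prove that $\delta_i(a,b)\le C\omega(h)$ for all $i$ and that $\delta_i(a,b)\ge\omega(h)/C$ when $x^i=1$.

As $q$ tends to $+\infty$ or $-\infty$, according to the value of $x^i$, the law $P_q$ tends to $\nu$ in total variation. So an admissible $s$, once centered under $\nu$, satisfies $\nu(s^2)\le1$. Then $|\nu(f_as)|\le1$, and both $|\nu((f_b-f_a)s)|$ and $|L_b-L_a|$ are at most $\omega(h)$. Since $L_a$ and $L_b$ are bounded below, the upper bound follows.

For $x^i=1$, take $s=f_b-f_a-\kappa1_{[a-3,a-2]}$, where $\kappa$ is chosen so that $P_as=0$. Then $0\le\kappa\le Ch$, and $\nu(s^2)\le C\omega(h)^2$. Since $f_b-f_a$ vanishes outside $[a-1,b]$,
$$P_bs=\nu\big((f_b-f_a)^2\big)/L_b\ge\omega(h)^2/C.$$
If $q<a-3$, then $f_qs=0$. Otherwise $L_q$ is bounded below. Thus $V(s;P_q)\le C\omega(h)^2$ for every $q$, and the lower bound follows. □

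**Example 2.11.** For (1.1) we have $\xi=0$ and $\omega(h)^2=h$, so the optimal order is $n^{3/2}$.

If $k(t)=t^\gamma$ on $[0,1]$ with $\gamma>0$, then $\omega(h)^2\asymp h^{1+2\gamma}+h^2\int_h^1t^{2\gamma-2}dt$. This gives the second line of the table in Section 1. In this model $\theta-\max_{i:x^i=1}z^i=O_{\mathbb P_n}(n^{-1/(1+\gamma)})$. By Proposition 2.6 of [13], DA is therefore locally degenerate for every $\gamma<1$. For $1/2<\gamma<1$, the degeneracy can nevertheless be removed with a bounded mean number of imputations per observation.

## 3. Application

### 3.1. Cumulative probit model

Fix $c\ge3$. The response $y\in\{1,\dots,c\}$ and the covariate $x\in\mathbb R^p$ satisfy
$$P_\theta(y\le j\mid x)=\Phi(\alpha_j+\beta^tx),\qquad-\infty=\alpha_0<0=\alpha_1<\alpha_2<\dots<\alpha_c=\infty.$$
The parameter is $\theta=(\alpha,\beta)$, where $\alpha=(\alpha_2,\dots,\alpha_{c-1})$, and $\Theta$ is the open convex set defined by these inequalities. The prior is standard normal, restricted to $\Theta$. We use the augmentation of Albert and Chib [1] studied in [13]: $\nu_i$ is Lebesgue measure and
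$$f_{i,\theta}(z)=\phi(z+\beta^tx^i)\,1\{\alpha_{y^i-1}<z\le\alpha_{y^i}\},$$
where $\phi$ is the standard normal density. An imputation is a draw from a truncated normal law.

We assume that the pairs $(x^i,y^i)$ are i.i.d. under a fixed $\theta^*\in\Theta$. We also assume that $x$ is bounded and a.s. non-zero, and that $\mathbb E[xx^t]$ is non-singular.

Condition (A1) is then standard. A null direction $(\dot\alpha,\dot\beta)$ of the Fisher information satisfies $\dot\alpha_j+\dot\beta^tx=0$ a.s. for $1\le j\le c-1$, with $\dot\alpha_1=0$, so it vanishes. The model is smooth, hence locally asymptotically normal, and the log posterior is concave by Prékopa's theorem. Pointwise convergence of concave functions to a strictly concave quadratic is locally uniform and yields a common integrable exponential envelope. This gives (A1), with $u_n\to\theta^*$ in probability.

### 3.2. Optimality results

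**Theorem 3.1.** *Under the assumptions of Section 3.1, the optimal order is*

- *(a) $R_n=n\log^2n$ if $\mathcal Q=\Theta$;*
- *(b) $R_n=n^{3/2}$ if $\mathcal Q$ is a compact subset of $\Theta$ with $\theta^*$ in its interior.*

*In either case, suppose that the first iteration of an exact procedure has conditional mean cost $o_{\mathbb P_n}(R_n)$ given the observations. Then it changes $\alpha$ by $o_{\mathbb P_n}(n^{-1/2})$.*

For a stationary procedure, the last conclusion is $\varphi$-local degeneracy for $\varphi(\theta)=\alpha$, by Proposition 2.4 of [13]. Thus the degeneracy that Proposition 3.1 of [13] proves for DA is shared by all stationary exact procedures below the optimal order.

*Proof.* We verify (A2) and (A3). Let $K$ be a small closed box centered at $\theta^*$ and contained in $\mathcal Q$. With probability tending to one, $B_n(H)\subset K$.

*Step 1: upper bound for the distance.* To pass from $P_{i,a}$ to $P_{i,b}$ for $a,b\in K$, we change the mean and the two endpoints one at a time, staying in $K$. We use the inequality
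$$|P's-Ps|\le\chi^2(P'\|P)^{1/2}\,V(s;P)^{1/2}.\tag{3.1}$$

A truncated normal law of the present kind has variance at most one. If its mean parameter changes by $t$, it follows that $\chi^2\le e^{t^2}-1$. So the change of mean contributes at most $C|a-b|$ to $\delta_i(a,b)$.

Next, enlarge the interval by moving a finite endpoint by $h$. Let $P$, $P'$ and $P''$ be the normal law conditioned on the smaller interval, the larger interval and the added strip. Then $P'=(1-\varepsilon)P+\varepsilon P''$, where $\varepsilon\asymp h$ and $1-\varepsilon\asymp1$. Hence
$$P's-Ps=\frac\varepsilon{1-\varepsilon}(P''s-P's).\tag{3.2}$$
As $P''\le P'/\varepsilon$, (3.1) bounds this by $C\sqrt h$ for admissible $s$. Thus $\delta_i(a,b)\le C|a-b|^{1/2}$, which proves (A2) in case (b).

In case (a), we approach the strip gradually. Let $t(z)$ be the distance from $z$ to the new endpoint, and put
$$P^{(k)}(dz)=Z_k^{-1}e^{-(2^k-1)t(z)}P'(dz)\qquad(k\ge0).$$
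This is a truncated normal law on the same interval, with mean parameter shifted by $\pm(2^k-1)$. Since $x^i\ne0$, it equals $P_{i,q}$ for some $q\in\Theta$.

The density of $P'$ is uniformly bounded above, and uniformly bounded below near the endpoint. Therefore $Z_k\asymp2^{-k}$. Choose $m$ with $2^{-m}\le h<2^{1-m}$. Then
$$P^{(0)}=P',\qquad P^{(k+1)}\le CP^{(k)},\qquad P''\le CP^{(m)}.$$
Applying (3.1) along this chain and using (3.2), we get
$$|P's-Ps|\le Ch\sum_{k=0}^mV(s;P^{(k)})^{1/2}.\tag{3.3}$$
Consequently,
$$\delta_i(a,b)\le C|a-b|\log(e/|a-b|).$$
For $\sqrt n|a-b|\le\rho$ and large $n$, this gives $\Delta_n(a,b)\le C\rho\sqrt n\log n$. So (A2) holds in case (a).

*Step 2: test functions.* Fix $H\ge1$ and $j\in\{2,\dots,c-1\}$. Let $\hat\alpha_j$ be the corresponding coordinate of $u_n$. Define
$$s(z)=\begin{cases}\kappa\min\{\log\sqrt n,\ \max\{0,-\log|z-\hat\alpha_j|\}\}&\text{in case (a)},\\ \kappa\,n^{1/4}\,1\{|z-\hat\alpha_j|\le H/\sqrt n\}&\text{in case (b)}.\end{cases}$$
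For a small constant $\kappa>0$, this function is admissible. In case (b), the reason is that the densities of the $P_{i,q}$, $q\in\mathcal Q$, are uniformly bounded. In case (a), every $P_{i,q}$ is log-concave and $s$ is a $\kappa$-Lipschitz function of $\log|z-\hat\alpha_j|$, so Lemma B.1 applies.

In both cases, $\int|s|\,dz=O(1)$ and $s$ is uniformly bounded near $\alpha^*_{j-1}$. On the strip $|z-\hat\alpha_j|\le H/\sqrt n$, we have $s=\ell_n+O(1)$, where $\ell_n\asymp\sqrt{R_n/n}\to\infty$.

For $y^i=j$,
$$P_{i,\theta}s=\frac1{L_{i,\theta}}\int_{\alpha_{j-1}}^{\alpha_j}s(z)\,\phi(z+\beta^tx^i)\,dz.$$
Move $\theta$ from $u_n$ to a point of $B_n(H)$. The changes in $\beta$, in $\alpha_{j-1}$ and in $L_{i,\theta}$ each contribute $O(n^{-1/2})$. The upper limit moves within the strip. Hence, uniformly,
$$P_{i,\theta}s-P_{i,u_n}s=b_i\,\ell_n(\alpha_j-\hat\alpha_j)+O(n^{-1/2}),$$
where $b_i\asymp1$ is the density of $P_{i,u_n}$ at its right endpoint.

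Set $s_i=s$ if $y^i=j$, and $s_i=0$ otherwise. A positive fraction of the observations lies in category $j$. So, with probability tending to one,
$$\frac{S(\theta)-S(u_n)}{\sqrt{R_n}}=\bar b_n\sqrt n(\alpha_j-\hat\alpha_j)+o(1),\qquad\bar b_n\asymp1,\tag{3.4}$$
uniformly on $B_n(H)$. Since $|S(\theta)-S(u_n)|\le\Delta_n(\theta,u_n)$, this proves (A3). Theorem 2.9 now gives (a) and (b).

*Step 3: degeneracy.* If the mean cost is $o_{\mathbb P_n}(R_n)$, then (2.2) gives $S(\theta_1)-S(\theta_0)=o_{\mathbb P_n}(\sqrt{R_n})$. By (3.4), the change in $\alpha_j$ is $o_{\mathbb P_n}(n^{-1/2})$ on the event that $\theta_0,\theta_1\in B_n(H)$. Both points have law $\pi_n$, so the probability of this event approaches one as $n$ and then $H$ tend to infinity. □

In case (a), the proof gives an explicit design. Take the $O(\log(e/|a-b|))$ laws that occur in Step 1. Spread half of the mass equally over them and add $1/4$ at each of $a$ and $b$. By (3.3) and the Cauchy–Schwarz inequality, (2.4) holds with $\bar\delta=C|a-b|\log(e/|a-b|)$. The procedure thus calls the same truncated normal routine as DA, at means of size $1,2,4,\dots$ up to about $\sqrt n$. Part (b) shows that such implausible parameter values cannot be avoided.

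## 4. Final remark

Degeneracy of DA does not by itself determine the cost of repairing it. Degeneracy reflects how well the latent variables identify the parameter. The cost of repair reflects how well the available imputations measure changes in each factor of the likelihood, and this is what $\Delta$ records. Three restrictions should be kept in mind.

1. The lower bounds concern Definition 2.1. They do not apply to procedures whose validity uses the form of $\nu_i$, or the equality of different $\nu_i$. PX-DA uses the scaling of Lebesgue measure. The method of Cowles [7] evaluates $\Phi$ directly, at a cost of $O(n)$ per iteration. The present results describe what is possible without such knowledge.

2. We count imputations, and not the work of finding a design. The constants $\lambda_q$ never affect exactness. If they are wrong by bounded factors, then so are the weights $w_q$, and Theorem 2.7 persists with larger pools and a larger constant. We have not given a general method for learning a good design during the run.

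3. The asymptotic results assume a start from the posterior, a fixed dimension and conditionally independent latent variables. The optimal order for a latent Markov chain, where the pools cannot be formed separately, remains to be found.

## Appendix A. Existence of a design

*Proof of Lemma 2.4.* We first find a finite set $F\subset\mathcal Q$ containing $a,b$ such that
$$(P_bs-P_as)^2\le\bar\delta^2\max_{q\in F}V(s;P_q)\quad\text{for all bounded }s.\tag{A.1}$$
Suppose that none exists. Then every such $F$ admits a function $s$ with $P_as=0$, $P_bs=\bar\delta$ and $V(s;P_q)\le1$ on $F$. Truncating $s$ at $\pm M$ increases no variance and changes $P_bs-P_as$ by at most $(2+\bar\delta^2)/M$. Fix $M$ so that $\delta':=\bar\delta-(2+\bar\delta^2)/M>\delta(a,b)$. The sets
$$\{s\in L^\infty(\nu):\ \|s\|_\infty\le M,\ P_bs-P_as\ge\delta',\ V(s;P_q)\le1\}\qquad(q\in\mathcal Q)$$
then have the finite intersection property. They are weak-$*$ compact, because $V(s;P_q)^{1/2}$ is a supremum of weak-$*$ continuous linear functionals. A common element contradicts the definition of $\delta(a,b)$. This proves (A.1).

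Let $U\subset\mathbb R^F$ consist of the vectors that dominate $(V(s;P_q))_{q\in F}$ for some bounded $s$ with $P_bs-P_as=\bar\delta$. This set is convex, and by (A.1) it does not meet $(-\infty,1)^F$. Separation gives a probability vector $w^0$ with $w^0\cdot x\ge1$ on $U$. If $U$ is empty, any $w^0$ will do. By homogeneity, (2.4) holds for $w=w^0/2+(1_{\{a\}}+1_{\{b\}})/4$.

Finally, let $F'$ be the connected component of $a$ in the support of $w$, and put $E=\bigcup_{q\in F'}\{f_q>0\}$. Then $P_q(E)=1$ on $F'$, and $P_q(E)=0$ on the rest of the support. Applying (2.4) to $1_E$ shows that $b\in F'$. Applying it to $s1_E$ shows that the terms outside $F'$ can be dropped. Restricting $w$ to $F'$ and renormalizing completes the proof. □

The designs can be chosen measurably. Indeed, $\{P_q:q\in\mathcal Q\}$ is separable in total variation, and the inequality $\delta<\bar\delta$ is strict. It therefore suffices to search through rational designs supported on $a$, $b$ and a countable dense set of queries.

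## Appendix B. A logarithmic test function

**Lemma B.1.** *There is a universal constant $C$ such that $\operatorname{Var}(\log|Z|)\le C$ for every real random variable $Z$ with a log-concave density.*

This is a standard fact, and we include a proof for completeness.

*Proof.* Let $\sigma^2=\operatorname{Var}Z$ and $A^2=\mathbb EZ^2$, and let $0<t\le1/4$. A log-concave density on the line is bounded by $1/\sigma$ (Lemma 5.5 of [16]). Hence $\mathbb P(|Z|\le tA)\le2tA/\sigma$.

The same probability is at most $4\sigma^2/A^2$. This is trivial if $\sigma\ge A/2$. Otherwise $|\mathbb EZ|-tA\ge A/2$, and Chebyshev's inequality applies.

Combining the two bounds gives $\mathbb P(|Z|\le tA)^3\le16t^2$. Also $\mathbb P(|Z|\ge A/t)\le t^2$. Thus $\log(|Z|/A)$ has exponential tails with universal constants. □
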